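# A SHORT CONVERGENCE PROOF FOR A VISCOSITY ALGORITHM FOR THE SPLIT COMMON FIXED POINT PROBLEM WITH MULTIPLE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Wang proved the strong convergence of a three-parameter viscosity algorithm for consistent split common fixed point problems with multiple output sets in Hilbert spaces, where the mappings are demicontractive and satisfy the demiclosedness principle. We give a short, self-contained proof under their conditions on the parameters. One inequality shows that every sufficiently late step either ends close to the limit or reduces the distance to it by a prescribed factor. No preliminary bound on the iterates and no auxiliary lemma on recursive inequalities is needed. The same estimate gives their theorem with errors and their two applications.

**Keywords.** Demicontractive mapping; Multiple output sets; Split common fixed point problem; Strong convergence; Viscosity.

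**2020 MSC.** 47J25, 47H09.

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of one convex set whose image under a linear operator lies in another. Censor and Segal [2] replaced the two sets by fixed point sets, and Moudafi [3] treated the resulting problem for demicontractive mappings.

We consider the version with several output spaces. Let $H=H_0,H_1,\dots,H_N$ be real Hilbert spaces, let $A_i:H\to H_i$ ($1\le i\le N$) be bounded linear operators, and let $T_i:H_i\to H_i$ ($0\le i\le N$) be mappings. The problem is to find a point of

$$S=\mathrm{Fix}(T_0)\cap\bigcap_{i=1}^N A_i^{-1}\big(\mathrm{Fix}(T_i)\big).\tag{1.1}$$

Reich et al. [4] solved it by a self-adaptive viscosity method. In 2022, F. Wang [5] gave viscosity methods for demicontractive mappings, with fixed and with variable step sizes.

In 2026, Wang and Wang [6] studied the iteration

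$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\delta_nT_{0,\lambda}\Big[x_n-\tau_n\sum_{i=1}^NA_i^*(I-T_i)A_ix_n\Big],\tag{1.2}$$

where $f$ is a contraction, $T_{0,\lambda}$ is a relaxation of $T_0$, $\tau_n$ is the variable step size of [5], and the positive weights sum to one. For demicontractive mappings satisfying the demiclosedness principle, with $S\neq\varnothing$, they proved strong convergence to the point $z=P_Sf(z)$ when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n/\delta_n\to0$. Their proof bounds the iterates, derives a recursion for $\|x_n-z\|^2$, shows that a coefficient in this recursion has a finite upper limit, analyzes a subsequence attaining that limit, and applies Xu's lemma [7].

The other short arguments known to us for iterations of this kind also combine a bound on the iterates with a lemma on real sequences. Maingé's method [8] distinguishes whether or not the distances to $z$ are eventually monotone; see Aoyama and Kohsaka [9] for a general viscosity theorem in this line. The lemma of Saejung and Yotkaew [10] absorbs that case distinction and leads to brief proofs such as that of [11, Theorem 2.3]. Recently, Barros et al. [12, Lemma 3.1 and Theorem 3.3] used another sequence lemma for Halpern's iteration in finite dimensions.

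In this paper we dispense with the preliminary bound, the squared recursion and the sequence lemma. We show directly that, for a fixed $c>0$ and each $\varepsilon>0$,

$$\|x_{n+1}-z\|\le\max\{\varepsilon,\,(1-c\alpha_n)\|x_n-z\|\}\quad\text{for all large }n.\tag{1.3}$$

Convergence follows by multiplying the factors. Along the indices at which (1.3) fails, the single inequality (3.4) below supplies boundedness, vanishing residuals, and a contradiction with the definition of $z$.

Several ingredients are borrowed. Examining the indices at which the distance fails to decrease is Maingé's idea [8]. Testing against the displacement from $z$ and passing to a weak limit goes back to Browder [13]. An alternative of the form "close or making progress" is familiar from subgradient methods [14]. Lemma 2.3 below consists of known estimates (see [5], [6, (3.3)] and, for the general theory, [15]), which we prove again. Our contribution is the comparison with the threshold in (1.3) and the resulting argument through (3.4), which we have not seen elsewhere.

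## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The main results use three textbook facts: Banach's contraction principle; the existence of a weakly convergent subsequence of every bounded sequence in $H$; and the fact that the metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, with $P_Cx$ characterized as the point $q\in C$ such that $\langle x-q,p-q\rangle\le0$ for all $p\in C$.

**Definition 2.1.** Let $\nu<1$. A self-mapping $T$ of a real Hilbert space with $\mathrm{Fix}(T)\ne\varnothing$ is *$\nu$-demicontractive* if $\|Tx-p\|^2\le\|x-p\|^2+\nu\|x-Tx\|^2$ for all $x$ and all $p\in\mathrm{Fix}(T)$. On expanding the left side, this reads

$$2\langle x-Tx,x-p\rangle\ge(1-\nu)\|x-Tx\|^2.\tag{2.1}$$

**Definition 2.2.** The mapping $T$ satisfies the *demiclosedness principle* if $x_k\rightharpoonup p$ and $x_k-Tx_k\to0$ imply $Tp=p$.

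In Sections 2 and 3 we make the following assumption.

**(A)** The set $S$ is nonempty. For $0\le i\le N$, the mapping $T_i$ is $\kappa_i$-demicontractive with $\kappa_i<1$ and satisfies the demiclosedness principle. Moreover, $0<\lambda<1-\kappa_0$.

A point $p$ that satisfies (2.1) for every $x$ is fixed by $T$, as the choice $x=p$ shows. Thus $\mathrm{Fix}(T)$ is the solution set of a family of continuous affine inequalities (compare [16]). Hence $S$ is closed and convex.

Put $\kappa=\min_{1\le i\le N}(1-\kappa_i)$ and $T_{0,\lambda}=(1-\lambda)I+\lambda T_0$. For $x\in H$, define

$$r(x)=\sum_{i=1}^N\|(I-T_i)A_ix\|^2,\qquad g(x)=\sum_{i=1}^NA_i^*(I-T_i)A_ix,$$

$$\tau(x)=\begin{cases}\dfrac{\kappa\, r(x)}{2\|g(x)\|^2},&g(x)\ne0,\\[2mm]0,&g(x)=0,\end{cases}\qquad Ux=T_{0,\lambda}\big(x-\tau(x)g(x)\big).\tag{2.2}$$

The step size in (1.2) is $\tau_n=\tau(x_n)$.

**Lemma 2.3.** *Assume (A), let $z\in S$, and put $d(x)=\|x-z\|-\|Ux-z\|$. Then $d\ge0$. If $\{x_k\}$ is bounded and $d(x_k)\to0$, then $Ux_k-x_k\to0$ and every weak subsequential limit of $\{x_k\}$ lies in $S$.*

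*Proof.* Fix $x$, omit it from $r,g,\tau$, and let $y=x-\tau g$. Summing (2.1) for $T_i$ at the points $A_ix$, $A_iz$ gives $2\langle g,x-z\rangle\ge\kappa r$. In particular, $g=0$ forces $r=0$, so $\kappa r=2\tau\|g\|^2$ holds in both cases of (2.2). Therefore

$$\|y-z\|^2\le\|x-z\|^2-\tau\kappa r+\tau^2\|g\|^2=\|x-z\|^2-\|x-y\|^2.$$

Since $Ux=y-\lambda(y-T_0y)$, expanding $\|Ux-z\|^2$ and using (2.1) for $T_0$ now gives

$$\|x-y\|^2+\lambda(1-\kappa_0-\lambda)\|y-T_0y\|^2\le\|x-z\|^2-\|Ux-z\|^2.\tag{2.3}$$

Thus $d(x)\ge0$, and the right side of (2.3) is at most $2\|x-z\|\,d(x)$. With $L=\sum_{i=1}^N\|A_i\|^2$, the Cauchy–Schwarz inequality gives $\|g\|^2\le Lr$. As $\kappa r=2\|g\|\|x-y\|$, we obtain

$$\kappa^2r\le4L\|x-y\|^2.\tag{2.4}$$

Now let $\{x_k\}$ be bounded with $d(x_k)\to0$, and let $y_k$ correspond to $x_k$. By (2.3) and (2.4), the quantities $x_k-y_k$, $y_k-T_0y_k$ and $r(x_k)$ tend to zero. Hence $Ux_k-x_k\to0$. If $x_k\rightharpoonup p$ along a subsequence, then $y_k\rightharpoonup p$ and $A_ix_k\rightharpoonup A_ip$ along it, and demiclosedness gives $p\in S$. $\square$

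## 3. Main results

In the notation (2.2), algorithm (1.2) is

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\delta_nUx_n,\qquad x_0\in H.\tag{3.1}$$

The following statement contains [6, Theorem 3.1].

**Theorem 3.1.** *Assume (A), and let $f:H\to H$ be a contraction with constant $\rho\in[0,1)$. Let $\alpha_n,\delta_n>0$ and $\beta_n\ge0$ satisfy $\alpha_n+\beta_n+\delta_n=1$ and*

(i) *$\alpha_n\to0$ and $\sum_{n=0}^\infty\alpha_n=\infty$;*

(ii) *$\alpha_n/\delta_n\to0$.*

*Then the sequence (3.1) converges strongly to the unique fixed point $z$ of $P_Sf$, that is, to the unique solution of*

$$z\in S,\qquad\langle f(z)-z,p-z\rangle\le0\quad\text{for all }p\in S.\tag{3.2}$$

*Proof.* The contraction $P_Sf$ has exactly one fixed point $z$, and the characterization of $P_S$ shows that $z=P_Sf(z)$ is equivalent to (3.2). Denote the right side of (3.1) by $v_n$, and set

$$w=f(z)-z,\qquad c=\frac{1-\rho}{2},\qquad a_n=\|x_n-z\|,\qquad b_n=\|v_n-z\|.$$

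Fix $\varepsilon>0$.

**Step 1.** We show that, for all large $n$,

$$b_n\le\max\{\varepsilon,\,(1-c\alpha_n)a_n\}.\tag{3.3}$$

With $d$ as in Lemma 2.3, the triangle inequality gives

$$\begin{aligned}\|v_n-z-\alpha_nw\|&=\|\alpha_n(f(x_n)-f(z))+\beta_n(x_n-z)+\delta_n(Ux_n-z)\|\\&\le(1-2c\alpha_n)a_n-\delta_nd(x_n).\end{aligned}$$

Suppose that (3.3) fails on an infinite set $J$ of indices, and let $n\in J$. Pairing with the unit vector $(v_n-z)/b_n$ shows that the norm on the left is at least $b_n-\alpha_n\langle w,v_n-z\rangle/b_n$. Since $b_n>(1-c\alpha_n)a_n$, it follows that

$$c\,a_n+\frac{\delta_n}{\alpha_n}\,d(x_n)\le\frac{\langle w,v_n-z\rangle}{b_n}\le\|w\|,\qquad n\in J.\tag{3.4}$$

Both terms on the left are nonnegative. So, along $J$, the sequence $\{x_n\}$ is bounded, and $d(x_n)\to0$ by (ii). By Lemma 2.3 and $\alpha_n\to0$,

$$v_n-x_n=\alpha_n(f(x_n)-x_n)+\delta_n(Ux_n-x_n)\to0\quad\text{along }J.$$

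After passing to an infinite subset of $J$, the sequences $\{x_n\}$ and $\{v_n\}$ therefore have a common weak limit $p$, and $p\in S$ by the same lemma. As $b_n>\varepsilon$ and $a_n-b_n\to0$ along $J$, the first inequality in (3.4) yields

$$\langle w,p-z\rangle=\lim_{n\in J}\langle w,v_n-z\rangle\ge c\liminf_{n\in J}a_nb_n\ge c\varepsilon^2>0.$$

This contradicts (3.2).

**Step 2.** Let (3.3) hold for $n\ge m$. Since $a_{n+1}=b_n$, induction gives

$$a_n\le\max\Big\{\varepsilon,\ a_m\prod_{k=m}^{n-1}(1-c\alpha_k)\Big\},\qquad n\ge m.$$

The product is at most $\exp\big(-c\sum_{k=m}^{n-1}\alpha_k\big)$, which tends to zero by (i). Hence $a_n\le\varepsilon$ for all large $n$. As $\varepsilon$ was arbitrary, $x_n\to z$. $\square$

**Remark 3.2.** The statement of [6, Theorem 3.1] lists demicontractivity and demiclosedness for $i=1,\dots,N$, but its proof uses both for $T_0$ as well, as in (A). Neither can be omitted for $T_0$. Indeed, take $H=H_1=\mathbb R$, $N=1$, $A_1=T_1=I$, $f\equiv2$, $x_0=2$ and $\lambda\in(0,1)$. Let either $T_0x=2x$, or

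$$T_0x=\begin{cases}(x+1)/2,&x>1,\\0,&x\le1.\end{cases}$$

The first mapping satisfies the demiclosedness principle, and the second is $\nu$-demicontractive for every $\nu\in[0,1)$. In both cases $S=\{0\}$, while $x_n>1$ for all $n$.

We turn to the perturbed algorithm

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\delta_nUx_n+e_n,\qquad x_0\in H.\tag{3.5}$$

The next statement contains [6, Theorem 3.3].

**Theorem 3.3.** *In addition to the hypotheses of Theorem 3.1, let $\{e_n\}\subset H$ satisfy*

(iii) *$\sum_{n=0}^\infty\|e_n\|<\infty$ or $\|e_n\|/\alpha_n\to0$.*

*Then the sequence (3.5) converges strongly to the same point $z$.*

*Proof.* Keep the notation above, so that now $x_{n+1}=v_n+e_n$. Step 1 used no relation between consecutive terms of $\{x_n\}$, so (3.3) remains valid. Fix $\varepsilon>0$ and put $\sigma_n=\max\{0,\|e_n\|-c\varepsilon\alpha_n\}$. Either alternative in (iii) makes $\{\sigma_n\}$ summable. Choose $m$ such that $\sum_{k\ge m}\sigma_k\le\varepsilon$ and (3.3) holds for $n\ge m$. Then

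$$a_{n+1}\le\max\{\varepsilon,(1-c\alpha_n)a_n\}+c\varepsilon\alpha_n+\sigma_n,\qquad n\ge m.$$

Both $\varepsilon+c\varepsilon\alpha_n$ and $2\varepsilon(1-c\alpha_n)+c\varepsilon\alpha_n$ are at most $2\varepsilon$. Hence induction gives

$$a_n\le2\varepsilon+a_m\prod_{k=m}^{n-1}(1-c\alpha_k)+\sum_{k=m}^{n-1}\sigma_k,\qquad n\ge m.$$

Thus $\limsup_n a_n\le3\varepsilon$ for every $\varepsilon>0$. $\square$

**Remark 3.4.** Section 3 of [6] assumes $\beta_n>0$ and $\kappa_i\in(0,1)$. The proofs above also allow $\beta_n=0$, which gives the variable step size algorithm of [5], and $\kappa_i\le0$, which is used in the next section.

## 4. Applications

Both applications in [6] are special cases of Theorem 3.1. In this section, $f$ and $\alpha_n,\beta_n,\delta_n$ are as in that theorem, and $Q_i\subset H_i$ ($0\le i\le N$) are nonempty closed convex sets. We use the classical fact that every nonexpansive self-mapping of a Hilbert space satisfies the demiclosedness principle [17].

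### 4.1. Split feasibility problems with multiple output sets

**Theorem 4.1** ([6, Theorem 4.1]). *Suppose that $S=Q_0\cap\bigcap_{i=1}^NA_i^{-1}(Q_i)$ is nonempty. Form $r$ and $g$ with $T_i=P_{Q_i}$, and let $\tau_n=r(x_n)/\|g(x_n)\|^2$, with $\tau_n=0$ if $g(x_n)=0$. Then, for every $x_0\in H$, the sequence*

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\delta_nP_{Q_0}\big(x_n-\tau_ng(x_n)\big)$$

*converges strongly to the unique fixed point of $P_Sf$.*

*Proof.* The characterization of $P_{Q_i}$ gives (2.1) with $\nu=-1$. Apply Theorem 3.1 with all $\kappa_i=-1$, so that $\kappa=2$, and with $\lambda=1$. $\square$

### 4.2. Split variational inequality problems with multiple output sets

For $0\le i\le N$, let $F_i:H_i\to H_i$ satisfy $\langle F_iu-F_iv,u-v\rangle\ge\eta_i\|F_iu-F_iv\|^2$ for all $u,v\in H_i$, where $\eta_i>0$. Put

$$V_i=\{u\in Q_i:\langle F_iu,v-u\rangle\ge0\text{ for all }v\in Q_i\}.$$

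**Theorem 4.2** ([6, Theorem 4.2]). *Suppose that $S=V_0\cap\bigcap_{i=1}^NA_i^{-1}(V_i)$ is nonempty. Let $0<\mu_i<2\eta_i$ and $0<\lambda<1$, and form $U$ with $T_i=P_{Q_i}(I-\mu_iF_i)$ and $\kappa=1$. Then the sequence (3.1) converges strongly to the unique fixed point of $P_Sf$.*

*Proof.* The characterization of $P_{Q_i}$ gives $\mathrm{Fix}(T_i)=V_i$. Moreover,

$$\|T_iu-T_iv\|^2\le\|u-v\|^2-\mu_i(2\eta_i-\mu_i)\|F_iu-F_iv\|^2,$$

so $T_i$ is nonexpansive. Apply Theorem 3.1 with all $\kappa_i=0$. $\square$
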